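# Concurrent Games with Identical Randomized Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many systems the interacting processes are anonymous: they see the state of the system, but do not know which port they are attached to. Almagor and Guendelman model this by multi-topology games, in which every process still has a strategy of its own. If the processes also run the same code, they must break symmetry with private coins, and then they hold incomparable information.

We study the synthesis of such code for a given number $k$ of processes. Our games have a finite set $S$ of fully observable states, finitely many possible topologies, and an adversarial environment that sees the actions. We show that the two classical notions of correctness lie on opposite sides of decidability. Whether some program wins with probability 1 (Las Vegas) is decidable when the topologies share a parity objective, or each has a Büchi objective. The problem is then PSPACE-complete for every fixed $k$, and finite-state programs with $k|S|+1$ private states suffice. Whether programs can win with probability arbitrarily close to 1 (Monte Carlo) is undecidable, already for two processes, one topology and a reachability objective.

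As a consequence, it is decidable whether identical processes can almost surely form a greedy Nash equilibrium with prescribed winners, for Boolean combinations of reachability objectives. Whether they can form one with probability arbitrarily close to 1 is undecidable for three players.

## 1 Introduction

Games on graphs reduce the design of interacting components to the search for strategies. Often the components are anonymous. They are plugged into a system whose state they can observe, but they are not told which of its inputs they control. Almagor and Guendelman [1] introduced *multi-topology games* (MTGs) to capture this *process symmetry*, and showed that the existence of equilibria in them is decidable.

A solution in [1] is a tuple of deterministic strategies, one per process. In their router example the two processes take turns, because each was given a different schedule. Thus, the symmetry is broken by the designer before the game begins. In distributed computing, however, anonymous processes run *the same code*. Deterministic code then cannot break symmetry [2], and the usual remedy is randomization [17, 19].

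**Example 1.** Two processes share a channel, and in every round each of them sends or waits. The next state announces silence, a delivery (exactly one process sent), or a collision. It does not announce who sent. We require infinitely many deliveries, and no collision after the first delivery.

Two copies of a deterministic program never deliver. With coins, the processes can act randomly until the first delivery, after which only the successful sender continues. This works with probability 1. Note that it relies on *private memory*, since the states do not reveal which process succeeded.

Now forbid collisions altogether. No program works with probability 1: in the first round in which a process may send, both may send. On the other hand, each process can schedule its first message for a random round in $\{1,\dots,m\}$. This fails only with probability $1/m$. ◀

Following the terminology of randomized algorithms, we call the first specification *Las Vegas solvable* and the second *Monte Carlo solvable*. Such questions have been studied for many individual tasks, and we ask whether they can be answered automatically. The obstacle is that every process remembers its own coins. The processes are therefore incomparably informed, which is the classical source of undecidability in distributed synthesis [14, 21].

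We consider $k$ identical processes that observe the state of a finite game. The topology is unknown to them, and an environment resolves the nondeterminism after seeing their actions. Our main results are the following.

- **Las Vegas solvability is decidable** if the topologies share a parity objective, or each has a Büchi objective (Theorem 3). No bound on the memory of programs is assumed. We prove that a finite-state program with $k|S|+1$ private states always suffices, where $S$ is the set of states. For fixed $k$ the problem is PSPACE-complete.
- **Monte Carlo solvability is undecidable**, already for two processes, one topology and a reachability objective (Theorem 9). The same holds for deterministic processes with unique identifiers from an arbitrarily large range.

If the two processes in the second result could run different programs, the problem would be an ordinary reachability game. Undecidability is thus caused by the requirement of identical code.

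We then return to the deterministic MTGs of [1], where deviating players take the role of the environment (Theorem 15). For Boolean combinations of reachability objectives and prescribed winners, we can decide whether identical processes can almost surely form a greedy Nash equilibrium. The Monte Carlo existence problem is undecidable for three players with reachability and safety objectives.

**Related Work.** Symmetric solutions have been studied for deterministic strategies. Ehlers and Finkbeiner [12] synthesize identical processes that read rotations of a common input, and Bouyer, Markey and Vester [7] study pure symmetric equilibria. Both works prove undecidability under partial observation.

Closest to our setting is the work of Brice et al. on teams whose members randomize independently. They show that almost-sure reachability is NP-complete [8], and they also study limit-sure winning [9]. There, each member has its own strategy, which depends only on the history of states, and coins serve to surprise a concurrent opponent. Here, coins serve to break symmetry, and their outcomes must be remembered.

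With one process, our games resemble multi-environment MDPs [22, 24] and the generalized color-restricted games of Asta and Avni [3]. We borrow from this line of work the idea of trying the remaining candidate environments in turn. In our case the candidates are not given in advance, as the coins keep creating new ones. The main step of the decidability proof is to bound this growth.

**Paper organization.** Section 2 recalls MTGs, and Section 3 defines games of identical processes. Sections 4 and 5 treat Las Vegas and Monte Carlo solvability, respectively. Section 6 applies the results to equilibria. Section 7 contains two extensions and open problems.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Let $S$ and $\mathsf{Act}$ be finite sets of states and actions. A *history* is a word $h\in S^+$, with last state $\mathrm{last}(h)$, and a *play* is a word in $S^\omega$. A *strategy* is a function $\sigma:S^+\to\mathsf{Act}$. The set $\Sigma$ of strategies carries the product topology, and a *profile* is a tuple $\boldsymbol\sigma\in\Sigma^k$.

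An *objective* is a set of plays. A *parity* objective assigns a number to every state, and requires the least number seen infinitely often to be even. Changing a finite prefix of a play does not affect it. A *Büchi* objective is the special case that requires infinitely many visits to a set $B\subseteq S$. Reaching an absorbing state is a Büchi objective. An objective is *weak* if it is a Boolean combination of reachability objectives.

An *MTG* [1] with $k$ players has an initial state $s_0$ and a finite set $\mathsf{Top}$ of topologies. Each $t\in\mathsf{Top}$ has a transition function $\delta_t:S\times\mathsf{Act}^k\to S$ and an objective $\alpha_{t,p}$ for every player $p$. A profile induces one play in each topology, and $t$ is a *winning topology* of $p$ if this play is in $\alpha_{t,p}$. The profile is a *greedy Nash equilibrium* (GNE) if no player can change her strategy so as to win in a topology in which she currently loses. Equivalently, it is a Nash equilibrium (NE) in every topology.

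A concurrent game is an MTG with one topology. Its *process-symmetric MTG* has a topology for each permutation $\pi$ of $[k]$, in which player $p$ takes the place and the objective of player $\pi(p)$.

We also use turn-based games of perfect information between two players, Eve and Adam. We rely on three classical facts. Such games are determined when the winning condition is Borel [20]. On finite graphs, their winner is computable when the condition depends only on the set of positions visited infinitely often [10]. In finite parity games, Eve has a positional strategy that wins from all her winning positions [13].

## 3 Games of Identical Processes

A *process game* is a tuple
$$\mathcal G=\langle k,S,s_0,\mathsf{Act},\mathsf{Top},(\Delta_t)_{t\in\mathsf{Top}},(\alpha_t)_{t\in\mathsf{Top}}\rangle,$$
where $\Delta_t:S\times\mathsf{Act}^k\to2^S\setminus\{\emptyset\}$ and $\alpha_t$ is a parity objective. We refer to the indices in $[k]$ as *ports*. The transitions need not treat the ports symmetrically. As in [1], they are given by a table, and $|\mathcal G|$ is the size of the description.

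A history or play $s^0s^1\cdots$ is *consistent with $\boldsymbol\sigma$ in $t$* if $s^{j+1}\in\Delta_t(s^j,\boldsymbol\sigma(s^0\cdots s^j))$ at every step. The profile *wins $t$ from $s$* if all such plays from $s$ are in $\alpha_t$. It *wins $\mathcal G$* if it wins every topology from $s_0$.

An *environment for $t$* maps every sequence $s^0\boldsymbol a^0\cdots s^j\boldsymbol a^j$ of states and action profiles to a state in $\Delta_t(s^j,\boldsymbol a^j)$. A state $s$, a profile $\boldsymbol\sigma$ and an environment $e$ determine a play $\mathrm{out}(s,\boldsymbol\sigma,e)$.

### 3.1 Solution Concepts

Once the coins of a process are fixed, its actions depend only on the history of states. We therefore define a *program* as a Borel probability measure $\mu$ on $\Sigma$. This allows unbounded private memory. The processes draw their strategies from $\mu$ independently. The *value* and the *robust value* of $\mu$ are
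$$\mathrm{val}(\mu)=\inf_{t,e}\ \mu^k\{\boldsymbol\sigma\mid\mathrm{out}(s_0,\boldsymbol\sigma,e)\in\alpha_t\},\qquad \mathrm{rval}(\mu)=\mu^k\{\boldsymbol\sigma\mid\boldsymbol\sigma\text{ wins }\mathcal G\},$$
where $e$ ranges over the environments for $t$. The second set is co-analytic, and hence measurable in the completion of $\mu^k$. The robust value corresponds to an environment that knows all the coins in advance, and $\mathrm{rval}(\mu)\le\mathrm{val}(\mu)$.

We say that $\mathcal G$ is *Las Vegas solvable* if $\mathrm{val}(\mu)=1$ for some $\mu$, and *Monte Carlo solvable* if $\sup_\mu\mathrm{val}(\mu)=1$.

A program is *finite-state* if it can be implemented with two finite registers. The *public* register is updated deterministically from the observed states, so it has the same content in all processes. Updates of the *private* register may also use fresh random numbers, and its possible values are the *private states*. The action is determined by the two registers and the current state.

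**Remark 2 (Different programs).** Suppose that there is one topology and that every port may have its own program. Then we have a turn-based parity game in which Eve chooses action profiles. By determinacy, either some profile wins, or some environment defeats all profiles. Randomization is then useless and the two notions coincide.

### 3.2 Names and Knowledge

Let $N$ be a finite set of *names*. A *scenario over $N$* is a pair $(t,\boldsymbol x)\in\mathsf{Top}\times N^k$. It says that the topology is $t$ and that the process at port $i$ is named $x_i$. Several processes may have the same name. A set of scenarios always comes with its set of names, and functions on names are applied to tuples componentwise.

For a family of strategies $\tau=(\tau_x)_{x\in N}$, write $\tau_{\boldsymbol x}=(\tau_{x_1},\dots,\tau_{x_k})$. Given a set $R$ of scenarios and a history $h$, the scenarios that remain possible after $h$ are
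$$R[\tau,h]=\{(t,\boldsymbol x)\in R\mid h\text{ is consistent with }\tau_{\boldsymbol x}\text{ in }t\}.$$

The following variant of the subset construction [23] tracks these sets. The positions of the *knowledge arena* are the pairs $(s,Q)$, where $Q$ is a nonempty set of scenarios. Eve chooses $g:N\to\mathsf{Act}$. Adam then chooses a state $s'$ for which
$$Q'=\{(t,\boldsymbol x)\in Q\mid s'\in\Delta_t(s,g(\boldsymbol x))\}$$
is nonempty, and the next position is $(s',Q')$.

Fix an initial position $(s,R)$. A family $\tau$ gives Eve the strategy that plays $g(x)=\tau_x(h)$ after the history $h$. Every strategy of Eve arises in this way, since her earlier moves can be recomputed from the states. Against $\tau$, Adam can produce exactly the histories $h$ from $s$ with $R[\tau,h]\neq\emptyset$, and the position reached is $(\mathrm{last}(h),R[\tau,h])$.

## 4 Las Vegas Solvability is Decidable for Shared Parity and for Büchi Objectives

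**Theorem 3.** *Consider process games in which either*

- *(A) all topologies have the same parity objective, or*
- *(B) every $\alpha_t$ is a Büchi objective, with accepting set $B_t$.*

*Las Vegas solvability of such games is decidable in space polynomial in $|\mathcal G|+(k|S|+1)^k$, and it is PSPACE-complete for every fixed $k$. If $\mathcal G$ is Las Vegas solvable, one can construct a finite-state program with robust value 1 and at most $k|S|+1$ private states.*

Throughout the section we fix $\mathcal G$ and one of the two cases.

### 4.1 Overview of the Proof

For a set $R$ of scenarios over $N$, let $W(R)$ be the set of states $s$ for which there are programs $(\mu_x)_{x\in N}$ with the following property. For every $(t,\boldsymbol x)\in R$ and every environment $e$ for $t$, we have $\mathrm{out}(s,\boldsymbol\sigma,e)\in\alpha_t$ almost surely under $\mu_{x_1}\otimes\cdots\otimes\mu_{x_k}$. Let $R_0$ be the set of all scenarios over a single name. Then $\mathcal G$ is Las Vegas solvable if and only if $s_0\in W(R_0)$.

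Our program makes a sequence of *attempts*. Each attempt guesses the true scenario and offers $k$ fresh names, one per port. Every process picks a fresh name at random, and with positive probability all of them pick correctly.

When an attempt fails, the processes would like to forget the fresh names. They cannot always do so, because the play may have reached a state from which these names are needed. In that case, however, the set $W$ has strictly grown. This can happen fewer than $|S|$ times, which bounds the number of names.

### 4.2 Bounding the Number of Names

We start by observing that additional information does no harm.

**Lemma 4.** *Let $R$ and $R'$ be sets of scenarios over $N$ and $N'$, and let $f:N'\to N$. If $(t,f(\boldsymbol y))\in R$ for all $(t,\boldsymbol y)\in R'$, then $W(R)\subseteq W(R')$.*

*Proof.* Give the name $y$ the program of $f(y)$. ◀

**Attempts.** Let $c=(t,\boldsymbol x)\in R$. Obtain $N^c$ from $N$ by adding fresh names $n_1,\dots,n_k$. Let $f:N^c\to N$ be the identity on $N$, with $f(n_i)=x_i$. Define
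$$R^c=\{(t',\boldsymbol y)\mid(t',f(\boldsymbol y))\in R\},\qquad\hat c=(t,(n_1,\dots,n_k))\in R^c.$$
An *attempt for $c$* is a family $\tau=(\tau_y)_{y\in N^c}$ of strategies.

The next lemma extracts an attempt from arbitrary programs. The attempt wins if the fresh names are distributed correctly, and otherwise it keeps the game winnable.

**Lemma 5.** *Let $s\in W(R)$ and $c=(t,\boldsymbol x)\in R$. There is an attempt $\tau$ for $c$ such that*

1. *$(\tau_{n_1},\dots,\tau_{n_k})$ wins $t$ from $s$, and*
2. *$\mathrm{last}(h)\in W(R^c[\tau,h])$ for every history $h$ from $s$.*

*Proof.* Let $(\mu_x)_{x\in N}$ witness that $s\in W(R)$. Denote by $[\sigma]_h$ the set of strategies that agree with $\sigma$ on all proper prefixes of $h$. Call $\sigma$ *plausible for $\mu$* if $\mu([\sigma]_h)>0$ for all $h$. There are countably many sets of the form $[\sigma]_h$, so $\mu$-almost every strategy is plausible. For $x\in N$, let $\tau_x$ be any strategy that is plausible for $\mu_x$.

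For the fresh names, consider the following game from $s$. Eve chooses an action profile, Adam chooses a successor according to $\Delta_t$, and Eve wins if the play is in $\alpha_t$. We restrict the moves of Eve. After each of her moves and for every $i$, the set of strategies that would have produced the actions of port $i$ so far must have positive $\mu_{x_i}$-measure. She always has a move, since the next action splits each of these sets into finitely many parts.

Suppose that Adam has a winning strategy, and extend it to an environment for $t$. Almost every profile drawn from $\mu_{x_1}\otimes\cdots\otimes\mu_{x_k}$ consists of plausible strategies. Such a profile respects the restriction, and hence loses. This contradicts the choice of the programs, so by determinacy Eve has a winning strategy.

The histories that can occur under her strategy form a prefix-closed set, and she plays a unique action profile at each of them. On this set, let $\tau_{n_i}$ be the $i$-th component of her choice. Extend $\tau_{n_i}$ to all other histories in order of length, always choosing an action that keeps the measure positive. Then Item 1 holds, and every $\tau_y$ is plausible for $\mu_{f(y)}$.

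For Item 2, write $h=h^-\cdot\mathrm{last}(h)$, and define the residual of a strategy by $\sigma^h(w)=\sigma(h^-w)$. For $y\in N^c$, let $\nu_y$ be the law of $\sigma^h$ when $\sigma$ is drawn from $\mu_{f(y)}$ conditioned on $[\tau_y]_h$. We claim that the programs $\nu_y$ witness Item 2.

Let $(t',\boldsymbol y)\in R^c[\tau,h]$, and let $e'$ be an environment for $t'$. Since $h$ is consistent with $\tau_{\boldsymbol y}$ in $t'$, there is an environment $e$ for $t'$ that produces $h$ if the actions are those of $\tau_{\boldsymbol y}$, and then continues as $e'$. Draw $\boldsymbol\sigma$ from $\bigotimes_i\mu_{f(y_i)}$. As $(t',f(\boldsymbol y))\in R$, the outcome against $e$ is almost surely in $\alpha_{t'}$.

The event $\prod_i[\tau_{y_i}]_h$ has positive probability. Conditioned on it, the residuals $\sigma_i^h$ are independent with laws $\nu_{y_i}$, and the outcome is $h^-\cdot\mathrm{out}(\mathrm{last}(h),\boldsymbol\sigma^h,e')$. Since $\alpha_{t'}$ ignores prefixes, the claim follows. ◀

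**Winning with few names.** Consider an attempt $\tau$ for $c=(t,\boldsymbol x)$. A history $h$ of length at least 2 is *final* if $\hat c\notin R^c[\tau,h]$, or if we are in case (B) and $\mathrm{last}(h)\in B_t$. The attempt *stops at $h$* if $h$ is final and has no final proper prefix.

Let $W_0(R)=\emptyset$. For $d\ge1$, let $W_d(R)$ be the largest set $X\subseteq S$ such that for all $s\in X$ and $c=(t,\boldsymbol x)\in R$, some attempt $\tau$ for $c$ satisfies the following.

- **(G1)** Every play from $s$ that has no final prefix is in $\alpha_t$.
- **(G2)** If $\tau$ stops at a history $h$ from $s$, and $R^c[\tau,h]\neq\emptyset$, then $\mathrm{last}(h)\in X\cup W_{d-1}(R^c[\tau,h])$.

The conditions are monotone in $X$, so a largest set exists. In case (B), every play in $\alpha_t$ has a final prefix, so (G1) says that the attempt always stops.

**Lemma 6.** *If $d>|S|-|W(R)|$, then $W(R)\subseteq W_d(R)$.*

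*Proof.* We use induction on $d$, for all $R$ simultaneously. For $d=0$ the assumption is false. For $d\geq1$, we show that $X=W(R)$ satisfies the conditions.

Given $s\in X$ and $c\in R$, take $\tau$ from Lemma 5. A play with no final prefix is consistent with $(\tau_{n_1},\dots,\tau_{n_k})$ in $t$, so (G1) holds. Suppose that $\tau$ stops at $h$, and let $R'=R^c[\tau,h]$. By Lemma 4 we have $W(R)\subseteq W(R')$, and by Lemma 5 we have $\mathrm{last}(h)\in W(R')$. If $\mathrm{last}(h)\notin X$, the inclusion is strict. Then $d-1>|S|-|W(R')|$, and the induction hypothesis gives $\mathrm{last}(h)\in W_{d-1}(R')$. ◀

### 4.3 The Algorithm and the Program

**Lemma 7.** *The set $W_{|S|}(R_0)$ is computable in space polynomial in $|\mathcal G|+(k|S|+1)^k$. Moreover, for every $W_d(R)$ one can compute witnessing attempts whose actions after $h$ depend only on $\mathrm{last}(h)$ and $R^c[\tau,h]$.*

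*Proof.* We compute $W_d(R)$ by starting from $X=S$ and repeatedly removing states that violate the conditions. To test a state $s$ and a scenario $c=(t,\boldsymbol x)$, play in the knowledge arena from $(s,R^c)$. The game ends upon a move to $(s',Q')$ with $\hat c\notin Q'$ or, in case (B), with $s'\in B_t$. Eve then wins if $s'\in X\cup W_{d-1}(Q')$. She wins an infinite play if its sequence of states is in $\alpha_t$.

By Section 3.2, her winning strategies correspond to the attempts that satisfy (G1) and (G2). This is a finite parity game, so positional strategies suffice, which proves the second claim.

For the space bound, note that the second component of the position can only shrink. To decide whether Eve wins from $(s,Q)$, enumerate her positional choices on the at most $|S|$ positions with second component $Q$. For each choice, check that all infinite plays that keep $Q$ satisfy $\alpha_t$. This is a cycle test in a graph on $S$. Then check that every reachable move that shrinks $Q$ or ends the game is winning. This takes recursive calls with a smaller $Q$ or a smaller $d$.

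Starting from $R_0$ and $d=|S|$, there are at most $k|S|+1$ names, and hence at most $M=|\mathsf{Top}|(k|S|+1)^k$ scenarios. The recursion has depth $O(|S|M)$, and each call stores data of size polynomial in $|\mathcal G|+M$. ◀

**Lemma 8.** *If $s_0\in W_{|S|}(R_0)$, one can construct a finite-state program with robust value 1 and at most $k|S|+1$ private states.*

*Proof.* The public register holds a level $d$, a set $R$ of scenarios, a pointer $c\in R$, and the set $Q\subseteq R^c$ of scenarios that remain possible in the current attempt. It also identifies this attempt among the finitely many given by Lemma 7. Initially $d=|S|$ and $R=R_0$. The private register holds a name.

Number the attempts $1,2,\dots$ along the play. At the beginning of attempt $j$, each process draws $r_j\in[k]$ uniformly. A process named $x$ takes the name $n_{r_j}$ if $f(n_{r_j})=x$, and otherwise keeps $x$. The processes then follow the witnessing attempt for $c$ from the current state, each according to its name. When the attempt stops in a state $s'$, there are two cases.

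- If $s'\in W_d(R)$, every process replaces its name $y$ by $f(y)$. The pointer advances in a fixed cyclic order on $R$.
- Otherwise the names are kept, $R$ is replaced by $Q$, the level decreases by 1, and the pointer is reset.

Only $k$ names are added per level, so $k|S|+1$ names suffice.

Call $j$ *lucky* if for every $i$, the process at port $i$ has $r_j=i$. These events are independent and have probability $k^{-k}$. Hence, almost surely, every infinite arithmetic progression contains infinitely many lucky indices. Fix random numbers with this property. We show that the resulting profile wins $\mathcal G$.

Let $\rho$ be a play from $s_0$ that is consistent with the profile in a topology $t$. The *true scenario* consists of $t$ and the current names of the processes. We claim that at the beginning of every attempt, the true scenario is in $R$ and the state is in $W_d(R)$. This holds initially. During an attempt the true scenario starts in $R^c$ and stays in $Q$. Thus $Q\neq\emptyset$, and by (G2) the claim holds for the next attempt in both cases. In particular, $d$ never reaches 0.

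If some attempt never stops, then by (G1) we are in case (A) and a suffix of $\rho$ satisfies the shared objective. Hence $\rho\in\alpha_t$.

Otherwise there are infinitely many attempts. Eventually $d$ and $R$ stop changing, and every attempt begins with the same true scenario $c$. The attempts for $c$ then form an arithmetic progression, so infinitely many of them are lucky. During a lucky attempt for $c$ the true scenario is $\hat c$, which therefore stays in $Q$. Such an attempt can stop only in case (B), and only in a state of $B_t$. Thus $\rho$ visits $B_t$ infinitely often, and $\rho\in\alpha_t$. ◀

*Proof of Theorem 3.* If $s_0\in W(R_0)$, then $|W(R_0)|\ge1$, so $s_0\in W_{|S|}(R_0)$ by Lemma 6. Lemma 8 gives the converse and the program, and Lemma 7 gives the upper bound.

The lower bound is a standard reduction from quantified Boolean formulas (compare [3, 24]). Take a formula in prenex conjunctive normal form over $z_1,\dots,z_n$, and let the topologies be its clauses. The variables are assigned in order, the existential ones by port 1 and the universal ones by the environment. The state $(j,b)$ announces that $z_j=b$. In topology $C$, this state leads to the absorbing target if $z_j=b$ satisfies $C$. Otherwise the next variable is assigned, or, if $j=n$, the play enters a losing sink.

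If the formula is true, a deterministic program wins. If it is false, fix a winning strategy of the universal player. Against any program it falsifies some clause $C$ with positive probability, and then the program loses in topology $C$. ◀

## 5 Monte Carlo Solvability is Undecidable

**Theorem 9.** *Monte Carlo solvability of process games is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard already for two processes, one topology, and the objective of reaching an absorbing state.*

In Section 5.1 we replace coins by unique identifiers. For two processes, the pairs of identifiers that remain possible form a directed graph. In Section 5.2 we encode periodic tilings as graphs that avoid finitely many patterns. In Section 5.3 we construct a game in which the processes make progress by exhibiting a pattern.

### 5.1 Coins and Identifiers

For $m\ge k$, let $I_m\subseteq[m]^k$ be the set of tuples with distinct entries. We say that $\mathcal G$ is *$m$-solvable* if there is a family $\tau=(\tau_1,\dots,\tau_m)$ such that $\tau_{\boldsymbol x}$ wins $\mathcal G$ for all $\boldsymbol x\in I_m$. This is deterministic synthesis for processes with unique identifiers in $[m]$.

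Drawing identifiers at random is folklore. For the converse, we let the environment simulate additional copies of the program, in the spirit of the scenario arguments of [15].

**Lemma 10.** *Given $\mathcal G$ and $m\geq k$, it is decidable whether $\mathcal G$ is $m$-solvable. Moreover, the following are equivalent.*

1. *$\mathcal G$ is Monte Carlo solvable.*
2. *$\mathcal G$ is $m$-solvable for every $m\ge k$.*
3. *$\sup_\mu\mathrm{rval}(\mu)=1$.*

*Proof.* Play in the knowledge arena over $[m]$, from $(s_0,\mathsf{Top}\times I_m)$. Eve wins if the sequence of states is in $\alpha_t$ for every scenario $(t,\boldsymbol x)$ that is never removed. By Section 3.2, she wins if and only if $\mathcal G$ is $m$-solvable. The set of scenarios stabilizes, so the condition depends only on the positions visited infinitely often. Hence the game is determined and its winner is computable.

If $\tau$ witnesses $m$-solvability, then drawing $x\in[m]$ uniformly and following $\tau_x$ has robust value at least $1-k^2/m$. Thus Item 2 implies Item 3, which clearly implies Item 1.

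Now suppose that $\mathcal G$ is not $m$-solvable, and fix a winning strategy $\eta$ of Adam. Let $\mu$ be a program, and draw $\tau_1,\dots,\tau_m$ independently from it. When $\tau$ is played against $\eta$, some scenario $(t,\boldsymbol x)$ is never removed although the play is not in $\alpha_t$. For some fixed $(t,\boldsymbol x)$, this Borel event has probability at least $\varepsilon=1/(|\mathsf{Top}|m^k)$. By Fubini's theorem, we can fix the strategies $\tau_z$ for $z\notin\{x_1,\dots,x_k\}$ so that its probability over $\tau_{\boldsymbol x}\sim\mu^k$ is still at least $\varepsilon$.

Define an environment for $t$ as follows. Upon seeing the action profile $\boldsymbol a$ after the history $h$, it sets $g(x_i)=a_i$, and $g(z)=\tau_z(h)$ for the other identifiers. This is well defined because the $x_i$ are distinct. It answers as $\eta$ answers $g$, for as long as these answers are allowed by $\Delta_t$. On the event above they are always allowed, and the play is not in $\alpha_t$. Hence $\mathrm{val}(\mu)\le1-\varepsilon$ for every $\mu$, and Item 1 fails. ◀

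### 5.2 Tilings and Forbidden Patterns

A *tiling system* consists of a nonempty finite set $D$ and relations $H,V\subseteq D^2$. A *periodic tiling* is a map $\theta:\mathbb Z_p^2\to D$, for some $p\ge1$, such that $(\theta(a,b),\theta(a+1,b))\in H$ and $(\theta(a,b),\theta(a,b+1))\in V$ for all $a,b$.

**Theorem 11** (Gurevich and Koryakov [16]; see also [5]). *The halting problem reduces to the problem of whether a tiling system has a periodic tiling.*

Fix a tiling system, and rename its tiles so that $D\subseteq\{3,\dots,n\}$. We represent a cell by a clique whose size is its tile.

**Mosaics.** In this section a *graph* is a nonempty finite irreflexive binary relation $E$. Its vertices are the elements that occur in it, so no vertex is isolated. Write $x\sim y$ if $x=y$ or both $(x,y),(y,x)\in E$. Consider the following conditions.

- **(M1)** Every two distinct vertices are joined in at least one direction.
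- **(M2)** The relation $\sim$ is transitive, and its classes, called *blocks*, have at most $n$ vertices.

For distinct blocks $X,Y$ and $j\in\{1,2\}$, write $X\to_jY$ if some vertex of $Y$ has edges to exactly $j$ vertices of $X$.

- **(M3)** The size of every block is in $D$. If $X\to_1Y$ then $(|X|,|Y|)\in H$, and if $X\to_2Y$ then $(|X|,|Y|)\in V$. For each $j$, a block has at most one $\to_j$-successor. If $X\to_1Y\to_2Z$ and $X\to_2Y'\to_1Z'$, then $Z=Z'$.
- **(M4)** Every block has a $\to_1$-successor and a $\to_2$-successor.

A *mosaic* is a graph that satisfies (M1)–(M4).

**Lemma 12.** *A mosaic exists if and only if a periodic tiling exists.*

*Proof.* In a mosaic, $\to_1$ and $\to_2$ are commuting functions $F_1,F_2$ on a finite set. Choose $p\geq1$ with $F_1^{2p}=F_1^p$ and $F_2^{2p}=F_2^p$, and let $X$ be any block. Then $\theta(a,b)=|F_1^{p+a}F_2^{p+b}(X)|$, for $0\le a,b<p$, is a periodic tiling.

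Conversely, let $\theta$ be a periodic tiling. By repeating it we may assume that $p\ge3$, so the four neighbours of a cell are distinct. Take disjoint sets $X_{a,b}$ of size $\theta(a,b)$, and join the vertices within each set in both directions.

For $X=X_{a,b}$ and $Y=X_{a+1,b}$, select one vertex of $X$. Add edges from all of $Y$ to this vertex, and from the rest of $X$ to all of $Y$. For $Y=X_{a,b+1}$, do the same with two selected vertices. Between any other two sets, add all edges in one direction.

The blocks are the sets $X_{a,b}$. Apart from the edges into selected vertices, a vertex has edges to none or to all of another block. Since blocks have at least three vertices, $\to_1$ and $\to_2$ are exactly the two shifts of the torus. Hence the graph is a mosaic. ◀

**Patterns.** A *pattern* $(P,\Theta)$ consists of a graph $P$ with vertex set $X$, and a set $\Theta$ of pairs of subsets of $X$. A graph $E$ *contains* the pattern if, up to renaming vertices,

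- $P$ is the subgraph of $E$ induced on $X$, and
- for every vertex $z\notin X$ of $E$ there is $(I,O)\in\Theta$ such that $\{x\in X\mid(x,z)\in E\}\subseteq I$ and $\{x\in X\mid(z,x)\in E\}\subseteq O$.

The second item allows a pattern to assert that some kind of vertex is *absent*. Let $\mathcal F$ be the finite, computable set of all patterns with $X\subseteq[5n]$ that are of one of the following kinds.

1. $P$ violates (M1) or (M2), and $\Theta=\{(X,X)\}$.
2. $P$ satisfies (M1) and (M2) but violates (M3), and $\Theta=\{(X\setminus O,O)\mid O\subseteq X\}$.
3. $P$ joins all its vertices in both directions, and $\Theta=\{(X\setminus O,O)\mid O\subseteq X,\ |O|\ne j\}$ for some $j\in\{1,2\}$.

**Lemma 13.** *A graph is a mosaic if and only if it contains no pattern of $\mathcal F$.*

*Proof.* Suppose that $E$ is not a mosaic, and consider the first condition that fails. If it is (M1), take two vertices that are not joined, together with one neighbour of each. If it is (M2), take three vertices that violate transitivity, or $n+1$ equivalent vertices. In both cases the induced subgraph has no isolated vertices, and it gives a pattern of the first kind.

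If it is (M3), the violation involves at most five blocks. Let $X$ be their union, adding another block if this union is a single vertex. Every vertex outside $X$ is joined to every vertex of $X$ in exactly one direction, so we obtain a pattern of the second kind. If it is (M4), a block with no $\to_j$-successor gives a pattern of the third kind.

Conversely, let $E$ be a mosaic. Conditions (M1) and (M2) pass to induced subgraphs, which excludes the first kind. Suppose that $E$ contains a pattern of another kind on $X$. By (M1), both inclusions in the definition of containment are equalities. Thus no vertex outside $X$ is equivalent to a vertex of $X$, so $X$ is a union of blocks. These are also the blocks of $P$, and the relations $\to_j$ between them are the same in $P$ and in $E$. A pattern of the second kind now contradicts (M3), and one of the third kind contradicts (M4). ◀

### 5.3 Reduction to Monte Carlo Solvability

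**Game construction.** The *colours* of a pattern $\pi=(P,\Theta)$ with vertex set $X$ are the elements of the disjoint union $X\cup\Theta$. A pair $(u,v)$ of colours is *allowed* in the following cases:

- $u,v\in X$ and $(u,v)\in P$;
- $u\in X$, $v=(I,O)$ and $u\in I$;
- $u=(I,O)$, $v\in X$ and $v\in O$;
- $u,v\in\Theta$.

The game $\mathcal G$ has two processes and one topology. An action consists of a pattern of $\mathcal F$ and one of its colours. The states are $s_0$, two absorbing states $\mathsf{win}$ and $\mathsf{lose}$, and a state $q_w$ for every $w\in[5n]^2$. The objective is to reach $\mathsf{win}$. For a non-absorbing state $s$ and $\pi=(P,\Theta)$, let
$$\Delta\big(s,(\pi,u),(\pi',v)\big)=\begin{cases}\{\mathsf{win}\}\cup\{q_w\mid w\in P,\ w\ne(u,v)\}&\text{if }\pi=\pi'\text{ and }(u,v)\text{ is allowed},\\ \{\mathsf{lose}\}&\text{otherwise.}\end{cases}$$

Intuitively, the identifiers mark an occurrence of a pattern in the graph of possible pairs. To continue the play, the environment must name an edge of the pattern that is not the true pair.

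**Lemma 14.** *$\mathcal G$ is $m$-solvable for every $m\geq2$ if and only if there is no mosaic.*

*Proof.* Assume that there is no mosaic, and fix $m$. We define $\tau_1,\dots,\tau_m$ by induction on the length of the history. Let $h$ be a history from $s_0$ without absorbing states, and let $E_h$ be the set of pairs $\boldsymbol x\in I_m$ such that $h$ is consistent with $\tau_{\boldsymbol x}$.

If $E_h\ne\emptyset$, then it is a graph, and by Lemma 13 it contains some $\pi=(P,\Theta)\in\mathcal F$. Every vertex of $E_h$ plays $\pi$. A vertex in the copy of $P$ takes the corresponding vertex of $P$ as its colour. Every other vertex takes a pair $(I,O)$ given by the definition of containment. All remaining choices are arbitrary.

Every pair in $E_h$ then plays an allowed pair of colours, so the next state is $\mathsf{win}$ or some $q_w$ with $w\in P$. In the latter case the copy of $w$ is not in $E_{hq_w}$, and hence $E_{hq_w}\subsetneq E_h$. The true pair is never removed, so every play that is consistent with some $\tau_{\boldsymbol x}$, $\boldsymbol x\in I_m$, reaches $\mathsf{win}$ within $m^2$ steps.

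Conversely, let $E$ be a mosaic with vertex set $[m]$, and suppose that $\tau$ witnesses $m$-solvability. We construct a play that avoids the absorbing states and is consistent with $\tau_{\boldsymbol x}$ for *every* $\boldsymbol x\in E$. Since $E\neq\emptyset$, this is a contradiction.

Let $h$ be a history with these two properties, starting with $h=s_0$. No pair in $E$ moves to $\mathsf{lose}$ after $h$, as all these pairs win. By (M1), all identifiers therefore play the same pattern $(P,\Theta)$, and every edge of $E$ gets an allowed pair of colours. For a vertex $u$ of $P$ the pair $(u,u)$ is not allowed. Again by (M1), at most one identifier has colour $u$.

Suppose that every $w\in P$ is the pair of colours of some edge of $E$. Since $P$ has no isolated vertices, each of its vertices is then the colour of exactly one identifier. These identifiers induce a copy of $P$: all edges of $P$ are present, and no other edges among them are allowed. Every other identifier has a colour $(I,O)\in\Theta$, and its edges to and from the copy are allowed. Hence $E$ contains $(P,\Theta)$, contrary to Lemma 13.

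Thus some $w\in P$ is not the pair of colours of any edge of $E$. The history $hq_w$ is consistent with all pairs in $E$, and the construction continues. ◀

*Proof of Theorem 9.* Membership in $\Pi^0_1$ follows from Lemma 10. By Lemmas 10, 12 and 14, the game $\mathcal G$ is Monte Carlo solvable if and only if there is no periodic tiling. Hardness follows from Theorem 11. ◀

By Lemma 10, it is equally undecidable whether two deterministic processes with unique identifiers can win for every range of identifiers.

## 6 Greedy Equilibria of Identical Processes

We now return to the MTGs of [1], which have no environment and in which every player has her own objective. The players draw their strategies independently from one program, and we ask that the resulting profile be a GNE. Such a profile is stable even against a player who learns the coins of the others.

**Theorem 15.**

1. *Given an MTG with weak objectives and sets $T_p\subseteq\mathsf{Top}$, it is decidable whether some program almost surely yields a GNE in which the winning topologies of every player $p$ are exactly $T_p$.*
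2. *It is undecidable whether for every $\varepsilon>0$ some program yields a GNE with probability at least $1-\varepsilon$. This holds already for process-symmetric MTGs with three players and reachability and safety objectives.*

*Proof.* For Item 1, extend the states by the set of states visited so far. This set is a function of the history, so strategies gain no information. It stabilizes along every play, so every weak objective becomes a Büchi objective. Construct a process game with the following topologies.

- For every $t$, there is a topology with the transitions $\delta_t$. Its objective is that for all $p$, the play is in $\alpha_{t,p}$ if and only if $t\in T_p$.
- For every $p$ and $t\notin T_p$, there is a topology in which the environment may replace the action of $p$ before $\delta_t$ is applied. Its objective is the complement of $\alpha_{t,p}$.

All these objectives are weak, so we are in case (B). In a topology of the second kind, the consistent plays are exactly the outcomes in $t$ of the deviations of $p$. Thus a profile wins the process game if and only if it is a GNE with the prescribed winning topologies. By Theorem 3, a program with robust value 1 exists if and only if the game is Las Vegas solvable, and this is decidable.

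For Item 2, take the game $\mathcal G$ of Section 5.3. We turn its environment into a player, and add a matching-pennies step as in [6]. The resulting concurrent game $\mathcal C$ has three players and the actions $\mathsf{Act}\times S$. From a new initial state $\iota$, it moves to $s_0$ if players 1 and 3 choose the same action, and to $\mathsf{win}$ otherwise.

In a state $s$ of $\mathcal G$, let $a_1,a_2$ be the first components of the actions of players 1 and 2. The next state is the one named by player 3 if it is in $\Delta(s,a_1,a_2)$, and a fixed member of this set otherwise. Players 1 and 2 want to reach $\mathsf{win}$, and player 3 wants to avoid it.

For a strategy $\sigma$ in $\mathcal C$, let $\sigma^\circ(h)$ be the first component of $\sigma(\iota h)$. We claim that $(\sigma_1,\sigma_2,\sigma_3)$ is an NE of $\mathcal C$ if and only if $(\sigma_1^\circ,\sigma_2^\circ)$ wins $\mathcal G$. If this pair wins, then $\mathsf{win}$ is reached whatever player 3 does, so the profile is an NE. Suppose that it does not win. If the outcome avoids $\mathsf{win}$, player 1 gains by changing her first action. Otherwise, player 3 gains by matching player 1 and then producing a play on which the pair loses.

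A profile is a GNE of the process-symmetric MTG of $\mathcal C$ if and only if all its six orderings are NEs of $\mathcal C$. Let $\mu^\circ$ be the image of a program $\mu$ under $\sigma\mapsto\sigma^\circ$. By the claim, the probability that $\mu$ yields a GNE lies between $1-6(1-\mathrm{rval}(\mu^\circ))$ and $\mathrm{rval}(\mu^\circ)$. Every program of $\mathcal G$ has the form $\mu^\circ$. By Lemma 10, this probability can therefore approach 1 if and only if $\mathcal G$ is Monte Carlo solvable. ◀

## 7 Discussion, Extensions and Future Work

The two main results differ in the number of names that the processes need. A Las Vegas program must survive every clash of names. For the objectives of Theorem 3, it can therefore use few names and try again. A Monte Carlo program may ignore clashes, but only by using more and more names, and the graphs on these names can encode tilings. We conclude with two extensions and some open problems.

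**Approximating the robust value.** It is undecidable whether the optimal robust value is 1, but this value can be approximated.

**Proposition 16.** *Given a process game and a rational $\varepsilon>0$, one can compute $\sup_\mu\mathrm{rval}(\mu)$ up to an additive error of $\varepsilon$.*

*Proof.* Let $v_m$ be the maximum, over all families $\tau$, of the fraction of tuples $\boldsymbol x\in I_m$ for which $\tau_{\boldsymbol x}$ wins $\mathcal G$. It is computable by solving the game of Lemma 10 from $(s_0,\mathsf{Top}\times J)$ for every nonempty $J\subseteq I_m$.

We compare sampling with and without replacement, as in [11]. If $\tau_1,\dots,\tau_m$ are drawn independently from $\mu$, the expected fraction is $\mathrm{rval}(\mu)$, so $\mathrm{rval}(\mu)\le v_m$. Conversely, drawing uniformly from an optimal family has robust value at least $v_m-k^2/m$. It suffices to take $m\ge\max(k,k^2/\varepsilon)$. ◀

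**The number of processes.** Theorem 3 assumes that $k$ is given. Following [4], one can describe a game $\mathcal G_k$ for every $k$ at once, by a regular language of action words for each topology and each pair of states. As often happens in parameterized synthesis [7, 18], decidability is then lost. We prove the following in Appendix A.

**Proposition 17.** *It is undecidable whether $\mathcal G_k$ is Las Vegas solvable for some $k$, and also whether it is for all sufficiently large $k$. This holds for two topologies with Büchi objectives.*

**Open problems.** We do not know whether Las Vegas solvability is decidable when the topologies have different parity objectives. An attempt that serves one topology may then need to last forever, while another topology needs a new attempt. This is the obstacle to extending Theorem 15(1) to parity objectives. We also leave open Las Vegas equilibria whose winners depend on the coins, and the conservative equilibria of [1]. Finally, Theorem 9 uses an environment that sees the current actions. We do not know whether it holds for deterministic transitions, or against an opponent who sees only the states.

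## References

1. S. Almagor and S. Guendelman. Concurrent games with multiple topologies. In *CONCUR*, LIPIcs 243, 34:1–34:18, 2022.
2. D. Angluin. Local and global properties in networks of processors. In *STOC*, 1980.
3. E. Asta and G. Avni. Playing against a partially-known opponent. arXiv:2611.36347, 2026.
4. N. Bertrand, P. Bouyer, and A. Majumdar. Concurrent parameterized games. In *FSTTCS*, 2019.
5. E. Börger, E. Grädel, and Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
6. P. Bouyer, R. Brenguier, N. Markey, and M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science*, 11(2), 2015.
7. P. Bouyer, N. Markey, and S. Vester. Nash equilibria in symmetric graph games with partial observation. *Information and Computation*, 254:238–258, 2017.
8. L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, and K. S. Thejaswini. Randomise alone, reach as a team. arXiv:2603.07094, 2026.
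9. L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, and K. S. Thejaswini. Limit-sure winning in team games without shared randomness. arXiv:2610.13569, 2026.
10. J. R. Büchi and L. H. Landweber. Solving sequential conditions by finite-state strategies. *Transactions of the AMS*, 138:295–311, 1969.
11. P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8(4):745–764, 1980.
12. R. Ehlers and B. Finkbeiner. Symmetric synthesis. arXiv:1710.05633, 2017.
13. E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. In *FOCS*, 1991.
14. B. Finkbeiner and S. Schewe. Uniform distributed synthesis. In *LICS*, 2005.
15. M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1(1):26–39, 1986.
16. Y. Gurevich and I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13:319–321, 1972.
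17. A. Itai and M. Rodeh. Symmetry breaking in distributed networks. *Information and Computation*, 88(1):60–87, 1990.
18. S. Jacobs and R. Bloem. Parameterized synthesis. *Logical Methods in Computer Science*, 10(1), 2014.
19. D. Lehmann and M. O. Rabin. On the advantages of free choice: A symmetric and fully distributed solution to the dining philosophers problem. In *POPL*, 1981.
20. D. A. Martin. Borel determinacy. *Annals of Mathematics*, 102(2):363–371, 1975.
21. A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. In *FOCS*, 1990.
22. J.-F. Raskin and O. Sankur. Multiple-environment Markov decision processes. In *FSTTCS*, 2014.
23. J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences*, 29(2):274–301, 1984.
24. M. van der Vegt, N. Jansen, and S. Junges. Robust almost-sure reachability in multi-environment MDPs. In *TACAS*, 2023.

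## A Proof of Proposition 17

Consider a deterministic Turing machine started on an empty one-way tape. Write its configurations as words over an alphabet of size $b$, and encode the $j$-th letter by $0^{j-1}10^{b-j}$. For $k\ge b$, a configuration with $\lfloor k/b\rfloor$ cells is thus encoded, after padding with zeros, by a word in $\{0,1\}^k$. All these words have the same positive number of 1s.

Let $\mathsf{Act}=\{0,1\}^2$, so that an action profile is a pair $(u,v)$ of words in $\{0,1\}^k$. Call the pair *legal* if $u=0^k$ and $v$ encodes the initial configuration, or if $u$ encodes a configuration and $v$ encodes its successor. The legal pairs form a regular language. The states are $\mathsf{retry}$, which is initial, $\mathsf{ok}$, and the absorbing states $\mathsf{win}$ and $\mathsf{lose}$. From $\mathsf{retry}$ and $\mathsf{ok}$ the transitions are as follows.

- In topology 1, an illegal pair leads to $\mathsf{retry}$. A legal pair leads to $\mathsf{win}$ if $v$ is halting, and to $\mathsf{ok}$ otherwise. The objective is to reach $\mathsf{win}$.
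- In topology 2, a pair with $u=1^k$ leads to $\mathsf{lose}$. Otherwise the environment may choose $\mathsf{retry}$, and if $v\ne1^k$ it may also choose $\mathsf{ok}$. The objective is to avoid $\mathsf{lose}$.

Both are Büchi objectives. For $k<b$ there are no legal pairs, and $\mathcal G_k$ is not solvable. For $k\ge b$, we show that $\mathcal G_k$ is Las Vegas solvable if and only if the machine halts within $\lfloor k/b\rfloor$ cells. This proves both claims.

Suppose that it halts, and let $(u_1,v_1),\dots,(u_r,v_r)$ be the legal pairs of its run, with $u_1=0^k$ and $u_{j+1}=v_j$. Each process draws $i\in[k]$ and plays the $i$-th bits of these pairs in order. It starts over with a new draw after $\mathsf{retry}$, or after $r$ steps. In topology 1, every round of draws wins with probability at least $k^{-k}$. In topology 2, the first word actually played in a step is either $0^k$, or the second word of the previous step, which led to $\mathsf{ok}$. It is therefore never $1^k$.

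Conversely, let $\mathrm{val}(\mu)=1$. Topology 1 is deterministic, so some profile $\boldsymbol\sigma$ of plausible strategies (see the proof of Lemma 5) reaches $\mathsf{win}$ in it, along a history $h$. We claim that in every legal step $(u,v)$ of $h$, either $u=0^k$ or $u$ is the second word of an earlier legal step. By induction, all second words of legal steps are then reachable configurations, so the machine halts.

Suppose that the claim fails at a step with first word $u$. Form a profile $\boldsymbol\sigma'$ from exactly the strategies $\sigma_i$ with $u[i]=1$, using repetitions to fill the $k$ ports. The second word $v'$ of an earlier legal step differs from $u$ and has the same number of 1s. Hence $u[i]=1$ and $v'[i]=0$ for some $i$, so the second word that $\boldsymbol\sigma'$ plays in that step is not $1^k$.

Against $\boldsymbol\sigma'$, the environment of topology 2 can therefore follow $h$ up to the failing step, unless $\mathsf{lose}$ is reached earlier. In the failing step the first word of $\boldsymbol\sigma'$ is $1^k$, so $\boldsymbol\sigma'$ loses. The same holds for every profile in $\prod_i[\sigma'_i]_h$, and this set has positive probability. This contradicts $\mathrm{val}(\mu)=1$. ◀
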